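# A Short Proof of Expansion for Balanced Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Feder and Mihail proved that the bases-exchange graph of a balanced matroid has cutset expansion 1. We give a short, self-contained proof. Split the bases according to the presence of one element, and sum over all elements. Each edge is lost exactly twice, and negative correlation shows that the variance of a function is lost at most twice. An induction therefore goes through with no loss in the constant. The proof needs only Pythagoras' theorem and the nonnegativity of squares. Rapid mixing of the natural and the modified random walk on a balanced matroid follows.

## 1 Introduction and Preliminaries

Let $\mathcal M(S,\mathcal B)$ be a matroid of rank $n$, with a ground-set $S$ of $m$ elements and with set of bases $\mathcal B$. Its *bases-exchange graph* $G(\mathcal M)$ joins two bases whenever their symmetric difference has two elements. For $\mathcal A\subseteq\mathcal B$, let $C(\mathcal A)$ be the set of edges with exactly one end in $\mathcal A$. The graph has *cutset expansion 1* if $|C(\mathcal A)|\ge\min(|\mathcal A|,|\mathcal B\setminus\mathcal A|)$ for every $\mathcal A$.

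An element $e$ splits $\mathcal B$ into the bases $\mathcal B_e$ that contain it and the bases $\mathcal B_{\bar e}$ that avoid it. Once $e$ is erased, each nonempty part is the set of bases of a matroid on $S\setminus\{e\}$, whose bases-exchange graph is the subgraph induced by that part. The matroids reached by zero or more such steps are the *minors* of $\mathcal M$. Write $\Pr[e]$ and $\Pr[ef]$ for the probabilities that a uniformly random basis contains $e$, or both $e$ and $f$. The matroid is *negatively correlated* if
$$\Pr[ef]\le\Pr[e]\Pr[f]\qquad\text{for all }e\ne f,$$
and *balanced* if every minor is negatively correlated.

The main theorem of Feder and Mihail [10, Theorem 3.4] is that $G(\mathcal M)$ has cutset expansion 1 whenever $\mathcal M$ is balanced. We reprove it in its stronger form as a variance inequality (Theorem 2.1). Earlier proofs follow one of two routes.

- **Through monotone properties.** Feder and Mihail use one induction to extend negative correlation from elements to monotone properties. They deduce a Hall-type condition between $\mathcal B_e$ and $\mathcal B_{\bar e}$, and finish with a second induction or by routing paths along fractional matchings. Jerrum and Son [12] derived the variance inequality from the same matchings.

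- **Through rank two.** Anari, Liu, Oveis Gharan and Vinzant [4] proved expansion for all matroids, using the spectral theory of simplicial complexes. The simplest version of this route that we know is the Bochner argument of Chen and Liu [8]; see also Guo and Zhang [11]. One squares the Laplacian of an auxiliary down-up walk and regroups the terms by rank-two contractions. Each group is bounded using the structure of rank-two matroids and the eigenvalues of complete multipartite graphs. Connectivity and the spectral theorem then give a spectral gap, which is converted back into a count of edges.

The proof below is a single induction on the unweighted graph $G(\mathcal M)$. It uses no monotone properties, matchings or paths. It also uses no auxiliary walk, eigenvalues, rank-two analysis or prior knowledge of connectivity. Even the exchange axiom is not invoked: we need only balance and the fact that all bases have the same size. Like the theorem of [10], and unlike the second route, it does assume balance.

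Both ingredients have precedents. Conditioning on each coordinate and averaging is the induction of Carlen, Carvalho and Loss [7]. It is closely related to the local-to-global method of Alev and Lau [1], which is applied in [2] to walks that resample several elements at once. Lemma 2.2 is a dual form of the observation of Anari, Liu and Oveis Gharan [3] that negatively correlated distributions on sets of fixed size are 1-spectrally independent. It is also a special case of Selberg's extension of Bessel's inequality [6]. The spectral gap bound stated in [3] concerns single-element updates, and equals zero at these parameters. What we add is the observation that for exchanges the two ingredients cancel exactly and give the sharp expansion constant directly. We know of no earlier proof of the theorem along these lines.

Section 2 contains the entire proof of expansion. Section 3 and the Appendix, on which that proof does not depend, deduce convergence rates for the two random walks of [10].

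## 2 From Balance to Expansion

Fix a function $\varphi:\mathcal B\to\mathbb R$. For a nonempty $\mathcal F\subseteq\mathcal B$, let $\varphi_{\mathcal F}$ be the average of $\varphi$ on $\mathcal F$, and put
$$V(\mathcal F)=\sum_{B\in\mathcal F}\bigl(\varphi(B)-\varphi_{\mathcal F}\bigr)^2,\qquad 
D(\mathcal F)=\sum_{\text{edges }\{B,B'\}\subseteq\mathcal F}\bigl(\varphi(B)-\varphi(B')\bigr)^2 .$$
We use the inner product $\langle u,v\rangle=\sum_{B\in\mathcal B}u(B)v(B)$ and the centered indicators $x_e(B)=\mathbf 1[e\in B]-\Pr[e]$.

**Theorem 2.1** *If $\mathcal M(S,\mathcal B)$ is balanced, then $D(\mathcal B)\ge 2V(\mathcal B)$ for every $\varphi$. In particular, every $\mathcal A\subseteq\mathcal B$ satisfies*
$$|C(\mathcal A)|\ \ge\ \frac{2\,|\mathcal A|\,|\mathcal B\setminus\mathcal A|}{|\mathcal B|}\ \ge\ \min\bigl(|\mathcal A|,|\mathcal B\setminus\mathcal A|\bigr),$$
*so $G(\mathcal M)$ has cutset expansion 1.*

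**Proof.** The second statement is the first with $\varphi$ the indicator of $\mathcal A$. We prove the first by induction on $m$.

An element lying in all bases or in none can be erased without changing the graph, so assume there is no such element. If $m\le2$, the graph is then a single vertex or a single edge, and $D(\mathcal B)=2V(\mathcal B)$. Let $m\ge3$. Subtract a constant so that $\varphi$ has average zero; then $V(\mathcal B)=\|\varphi\|^2$.

An edge lies inside $\mathcal B_e$ or inside $\mathcal B_{\bar e}$ unless $e$ is one of the two elements it exchanges. Hence
$$\sum_{e}\bigl(D(\mathcal B_e)+D(\mathcal B_{\bar e})\bigr)=(m-2)\,D(\mathcal B).\tag{1}$$

Averaging $\varphi$ separately on $\mathcal B_e$ and on $\mathcal B_{\bar e}$ projects it orthogonally onto the span of $\mathbf 1$ and $x_e$. Both $\varphi$ and $x_e$ are orthogonal to $\mathbf 1$, so Pythagoras' theorem gives
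$$V(\mathcal B_e)+V(\mathcal B_{\bar e})=\|\varphi\|^2-\frac{\langle\varphi,x_e\rangle^2}{\|x_e\|^2}.$$
By Lemma 2.2 below, the subtracted terms add up to at most $2\|\varphi\|^2$. Hence
$$\sum_{e}\bigl(V(\mathcal B_e)+V(\mathcal B_{\bar e})\bigr)\ge(m-2)\,V(\mathcal B).\tag{2}$$

Minors of $\mathcal M$ are balanced, so by induction the left side of (1) is at least twice the left side of (2). Dividing by $m-2$ gives $D(\mathcal B)\ge2V(\mathcal B)$. Only the lemma remains.

**Lemma 2.2** *If $\mathcal M$ is negatively correlated, then every $\varphi:\mathcal B\to\mathbb R$ satisfies*
$$\sum_{e:\,x_e\ne0}\frac{\langle\varphi,x_e\rangle^2}{\|x_e\|^2}\le2\|\varphi\|^2 .$$

**Proof.** All sums run over the elements with $x_e\neq 0$. Since all bases have the same size, $\sum_e x_e=0$. For $e\ne f$, negative correlation says that
$$\langle x_e,x_f\rangle=|\mathcal B|\bigl(\Pr[ef]-\Pr[e]\Pr[f]\bigr)\le0 .$$
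Put $a_e=\langle\varphi,x_e\rangle/\|x_e\|^2$ and $y=\sum_e a_ex_e$. The sum to be bounded is $s=\sum_e a_e^2\|x_e\|^2=\langle\varphi,y\rangle$. Summing over ordered pairs, we have
$$\|y\|^2=\tfrac12\sum_{e,f}(a_e+a_f)^2\langle x_e,x_f\rangle\le 2s.\tag{3}$$
The equality holds because $\sum_e x_e=0$ makes the terms in $a_e^2$ and in $a_f^2$ sum to zero. The inequality comes from dropping the terms with $e\ne f$. Therefore
$$0\le\|2\varphi-y\|^2=4\|\varphi\|^2-4s+\|y\|^2\le4\|\varphi\|^2-2s .$$
This proves the lemma, and with it the theorem. □□

**Remark:** The constants in Theorem 2.1 are best possible. If the bases are the sets that pick one element from each of $n$ disjoint pairs, then the matroid is balanced and $G(\mathcal M)$ is the $n$-cube. Equality holds throughout for $\mathcal A=\mathcal B_e$.

## 3 From Variance to Rapid Mixing

Let $n\ge1$, and call a basis with one element removed a *near-basis*. The two walks of [10, Section 5] stay in place with probability $1/2$, and otherwise move as follows.

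- The *natural random walk* at a basis $B$ picks $e\in B$ and $f\in S$ uniformly. It moves to $B\setminus\{e\}\cup\{f\}$ if that set is a basis, and stays at $B$ if not.

- The *modified random walk* moves from a basis to a uniformly chosen near-basis inside it, and from a near-basis to a uniformly chosen basis containing it.

Both are reversible. The first has the uniform stationary distribution. In the second, a basis has stationary probability $1/(2|\mathcal B|)$, and a near-basis lying in $k$ bases has probability $k/(2n|\mathcal B|)$. Let $d(t)$ be the total variation distance from stationarity after $t$ steps.

We use a standard bound [9]. Consider a finite reversible chain $P$ with positive stationary distribution $\pi$ and holding probabilities at least $1/2$. Its spectral gap, one minus its second eigenvalue, is
$$\gamma=\min_{\varphi\text{ nonconstant}}\frac{\sum_{\{i,j\}}\pi_iP_{ij}\,(\varphi(i)-\varphi(j))^2}{\operatorname{Var}_\pi\varphi},$$
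and from the starting state $i$ we have
$$d(t)\le\tfrac12\,\pi_i^{-1/2}\exp(-\gamma t).\tag{4}$$

**Corollary 3.1** *Let $\mathcal M$ be a balanced matroid of rank $n\ge 1$, and let $0<\epsilon<1$. From any starting state, $d(t)\le\epsilon$ holds*

*(i) for the natural random walk, once $t\ge mn\,(n\log m+\log\epsilon^{-1})$;*

*(ii) for the modified random walk, once $t\ge 4n^2\,(n\log m+\log\epsilon^{-1})$.*

**Proof.** The natural walk crosses each incident edge with probability $1/(2mn)$, so Theorem 2.1 gives $\gamma\ge1/(mn)$. For the modified walk, the Appendix shows that $\gamma\ge1/(4n^2)$. In both cases $|\mathcal B|\le m^n$ gives $\frac12\pi_i^{-1/2}\le m^n$, and (4) applies. □

Corollary 3.1 implies Theorems 5.1 and 5.2 of [10], where the leading factors are $mn^2$ and $n^3$. The improved rates are not new; they also follow from [12] and [4].

## 4 Conclusions and Open Problems

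Expansion for balanced matroids comes down to the agreement of the factors $m-2$ in (1) and (2). Negative correlation enters only through the inequality $\|y\|^2\le 2s$ in (3).

That inequality remains true without balance, if one imports a much deeper result. Anari, Oveis Gharan and Vinzant [5] showed that $\log\sum_{B}\prod_{e\in B}z_e$ is concave on the positive orthant for every matroid. Write $p_e=\Pr[e]$. The Hessian at the all-ones point, for $\mathcal M$ and for its dual, gives
$$\Bigl\|\sum_e u_ex_e\Bigr\|^2\le|\mathcal B|\sum_e p_eu_e^2,\qquad \Bigl\|\sum_e v_ex_e\Bigr\|^2\le|\mathcal B|\sum_e(1-p_e)v_e^2$$
for all real $u_e$ and $v_e$. Taking $u_e=(1-p_e)a_e$ and $v_e=p_ea_e$ yields $\|y\|^2\le2|\mathcal B|\sum_e p_e(1-p_e)a_e^2=2s$. Our induction thus also derives the expansion theorem of [4] from [5]. We do not claim this as a simplification for general matroids, since the difficulty then lies in [5]. We leave open whether (3) has a proof for all matroids that is as direct as the one under negative correlation.

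## Appendix: The Modified Random Walk

We prove the bound $\gamma\ge1/(4n^2)$ used in Corollary 3.1(ii). For a near-basis $N$, let $\mathcal B_N$ be the set of bases containing it, and put $W(\mathcal B)=\sum_NV(\mathcal B_N)$. In rank one, $W(\mathcal B)=V(\mathcal B)$. We claim that a balanced matroid of rank $n\ge2$ satisfies
$$V(\mathcal B)\le(n-1)\,W(\mathcal B).\tag{5}$$

**Proof of (5).** We use induction on $n$. Erase the elements that lie in no basis, and let $\varphi$ have average zero. Let $\mu_e$ be the average of $\varphi$ on $\mathcal B_e$, and put $\sigma=\sum_e|\mathcal B_e|\mu_e^2$. A basis has $n$ elements and a near-basis has $n-1$, so
$$\sum_eV(\mathcal B_e)=nV(\mathcal B)-\sigma,\qquad\sum_eW(\mathcal B_e)=(n-1)W(\mathcal B),$$
where $W(\mathcal B_e)$ is computed in the minor of rank $n-1$.

Suppose $n\ge3$. We have $|\mathcal B_e|\mu_e=\langle\varphi,x_e\rangle$ and $\|x_e\|^2\le|\mathcal B_e|$, so Lemma 2.2 gives $\sigma\le2V(\mathcal B)$. By induction,
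$$(n-2)V(\mathcal B)\le\sum_eV(\mathcal B_e)\le(n-2)(n-1)W(\mathcal B),$$
which is (5).

Suppose $n=2$. Then $W(\mathcal B)=2V(\mathcal B)-\sigma$, so we need $\sigma\le V(\mathcal B)$. This is the standard rank-two estimate, as in [4]. The bases are the pairs of elements from different parallel classes $K$, so for $u\in\mathbb R^S$,
$$Q(u):=2\sum_{\{e,f\}\in\mathcal B}u_eu_f=\Bigl(\sum_eu_e\Bigr)^2-\sum_K\Bigl(\sum_{e\in K}u_e\Bigr)^2 .$$
Choose $c$ with $\sum_e(\mu_e+c)=0$. Since $\sum_e|\mathcal B_e|\mu_e=0$, we get
$$0\ge Q(\mu+c\mathbf 1)=Q(\mu)+2c^2|\mathcal B|\ge Q(\mu).$$
The function $\ell(\{e,f\})=\mu_e+\mu_f$ therefore has $\|\ell\|^2=\sigma+Q(\mu)\le\sigma$. Also $\langle\varphi,\ell\rangle=\sigma$. Thus $0\le\|\varphi-\ell\|^2\le V(\mathcal B)-\sigma$. □

Now let $R$ be the modified walk without its holding probability. Two steps of $R$ take a basis $B$ to an adjacent basis $B'$ with probability $1/(n|\mathcal B_{B\cap B'}|)$. The spectral gap of this two-step chain on $\mathcal B$ is the minimum of $W(\mathcal B)/(nV(\mathcal B))$ over nonconstant $\varphi$. By (5) and the rank-one identity, it is at least $1/n^2$.

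Let $h$ be an eigenfunction of $R$ with stationary mean zero and eigenvalue $\lambda>0$. If $h$ were a constant $c$ on the bases, it would equal $c/\lambda$ on the near-bases, forcing $h=0$. So the restriction of $h$ to $\mathcal B$ is a nonconstant eigenfunction of the two-step chain, with eigenvalue $\lambda^2\le1-1/n^2$. Hence $\lambda\le1-1/(2n^2)$, and the modified walk $(I+R)/2$ has $\gamma\ge1/(4n^2)$. □
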